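# Exact High-Dimensional Asymptotics of Optimal Recovery in Spatial $L_p$ Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the optimal error of recovering a function at a point, up to a factor which tends to one as the dimension $d$ grows. The Riesz transform of the function is known with an error in $L_s$, $1\le s<\infty$, and a power of the Laplacian of the function is bounded in $L_p$, $1\le p\le\infty$. The smoothness exceeds its critical value by a fixed amount $\tau$. For $1<p<\infty$ we also treat partial derivatives. The results give the asymptotics of the sharp constants in the corresponding Gagliardo–Nirenberg inequalities. When $p=1$ and $\tau$ is not an even integer, the answer contains Bernstein's constant for the approximation of $|x|^\tau$. For $s=2$ we obtain the asymptotic minimax risk, among all estimators, in the Gaussian white noise model. For $s=2$ we also determine how far one can improve the bounds which follow from Klemelä's Fourier classes and the sharp Hausdorff–Young inequality. The factor has exact order $d^{|1/p-1/2|}$ for $1<p<\infty$, and exact order $d^{\tau/2}$ for function values when $p=1$ or $p=\infty$.

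**Mathematics Subject Classifications:** 62G07, 41A44, 26D10

**Key Words:** Bernstein constant, exact constants, Gagliardo–Nirenberg inequality, Mellin transform, minimax risk, Riesz transform.

**Short title:** Optimal Recovery in High Dimensions

## 1 Introduction

In pointwise optimal recovery a function on $\mathbf R^d$, or a transform of it, is given up to an error of bounded norm. The task is to approximate the value of the function, or of a derivative, at one point. See Micchelli and Rivlin (1977) for the general theory. Under a homogeneous smoothness condition a single constant answers three questions.

1. **Optimal recovery.** The smallest worst-case error is this constant times powers of the noise level and of the radius of the class.

2. **Inequalities for derivatives.** It is the best constant in an inequality of Kolmogorov, or Gagliardo–Nirenberg, type.

3. **Estimation of linear functionals.** For $L_2$ errors it determines the minimax linear risk in Gaussian white noise, see Donoho and Liu (1991) and Donoho (1994).

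An $L_p$ smoothness condition can be imposed on a derivative of the function or on its weighted Fourier transform. We speak of *spatial classes* and *Fourier classes*. They coincide for $p=2$. That case was solved, for $L_2$ errors, by Taikov (1969), Donoho and Low (1992), and Klemelä and Tsybakov (2001, 2004).

Klemelä (preprint) studies Fourier classes with a general exponent and $L_2$ errors. He gives exact solutions for the exponents 1 and 2 and two-sided bounds for the others. He also examines the constants as the dimension grows while the excess of the smoothness over its critical value stays fixed. By Plancherel's theorem these problems lie entirely in the frequency domain, and their exact constants are covered by the Carlson type inequalities of Barza, Burenkov, Pečarić and Persson (1998) and Osipenko (2023).

There is no such reduction for spatial classes with $p\ne2$. Sharp constants for first order derivatives were found by Sz.-Nagy (1941) for $d=1$. For $p>d$, Liu and Wang (2017) express them through a differential equation, which they solve in special cases. Magaril-Il'yaev (1983) characterizes optimal constants by duality. When $p<\infty$ is fixed, however, the order of the derivative must grow proportionally to $d$. We know of no earlier sharp constants in this range for $p\neq 2$, even asymptotically. The Hausdorff–Young inequality turns results for Fourier classes into upper bounds for spatial classes with $p<2$, and into lower bounds for $p>2$. One may ask how far these bounds can be improved.

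We find the constants of the spatial classes, up to a factor $1+o(1)$, in the high-dimensional regime considered by Klemelä. We allow all $1\le p\le\infty$ and errors in any $L_s$, $1\le s<\infty$. Derivatives are covered for $1<p<\infty$. For $L_2$ errors and $p\ne2$ it follows that the Fourier bounds have the correct exponential order but miss the truth by a power of $d$, which we determine.

The proofs use the Mellin transform, which turns powers of the Laplacian into quotients of gamma functions. This is a classical tool for sharp constants, see Herbst (1977). We take from OpenAI (2026, Chapter 1) the idea that in high dimensions the boundary values of such a quotient on a wide strip determine a critical radius. That work used it to find the asymptotics of the Cohn–Elkies sphere packing bound. Here we factor the quotient explicitly by a finite product. The factorization gives the upper and lower bounds together. It also accounts for the zeros of the quotient inside the strip, whose number is of order $d$ when $1/p+1/s>1$.

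Section 2.1 gives the setting. Section 2.2 treats $1<p<\infty$, and Section 2.3 treats $p=1$ and $p=\infty$. Section 2.4 compares the two smoothness conditions, and Section 2.5 gives the statistical application. The proofs are in Section 3, and Section 4 contains a discussion.

## 2 Results

### 2.1 The setting

**The parameters.** We fix $\tau>0$, $\gamma\ge0$, $1\le p\le\infty$, $1\le s<\infty$, and a multi-index $\alpha$ of order $r\ge0$, which is extended by zeros as $d$ grows. We want to recover $f^{(\alpha)}(0)$. A prime denotes the conjugate exponent. Put
$$\sigma=\tau+r+\frac dp,\qquad a=\frac ds,\qquad b=a+\tau+r+\gamma,\qquad \kappa=\frac\tau b. \tag{1}$$
Let $S=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere. Throughout, $d$ is large, and $\sim$ means that the ratio tends to one as $d\to\infty$.

**Riesz transform.** Let $\widehat f(\omega)=(2\pi)^{-d}\int f(x)e^{-ix^T\omega}dx$. Let $D^t=(-\Delta)^{t/2}$ be the operator which multiplies $\widehat f$ by $|\omega|^t$. The Riesz transform is $R_\gamma=D^{-\gamma}$, and $\gamma=0$ corresponds to direct observations.

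**Smoothness condition.** Let $\mathcal F$ consist of the real functions $f\in L_1(\mathbf R^d)$ which have bounded continuous derivatives up to order $r$ and satisfy $R_\gamma f\in L_s$. The spatial Sobolev semi-norm is
$$\eta(f)=\|D^\sigma f\|_p .$$
It is infinite if the distribution $D^\sigma f$ is not in $L_p$.

**Optimal recovery.** The optimal error is
$$\mathcal E_\epsilon=\inf_A\ \sup\left\{|A(g)-f^{(\alpha)}(0)|:\ f\in\mathcal F,\ \eta(f)\le L,\ \|g-R_\gamma f\|_s\le\epsilon\right\},$$
where the infimum is over all maps $A:L_s\to\mathbf R$. Let $C_d$ be the smallest constant such that
$$|f^{(\alpha)}(0)|\le C_d\,\|R_\gamma f\|_s^{\kappa}\;\eta(f)^{1-\kappa},\qquad f\in\mathcal F. \tag{2}$$
By translation, one may replace the left side by $\|f^{(\alpha)}\|_\infty$. When $C_d$ is finite, a standard argument, recalled in Section 3.7, gives
$$\mathcal E_\epsilon=C_d\,\epsilon^\kappa L^{1-\kappa}. \tag{3}$$
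This error is attained by a linear algorithm $A(g)=\int Kg$ with $K\in L_{s'}$. Thus the problem is to find $C_d$.

### 2.2 Solutions to the optimal recovery when $1<p<\infty$

**The constants.** Denote
$$A_d=\frac{S^{1/p'}}{2^{d/p}\pi^{d/2}}\;\frac{\Gamma(d/(2p'))}{\Gamma(d/(2p))}.$$
This quantity also governs the inequality of Adams (1988) at the critical smoothness $d/p$. Denote
$$\lambda_d=\left(\frac{pp'}{2\pi e\,d}\right)^{1/2}\left(\frac{8\pi e\,d}{s^2}\right)^{s/(2p)}\frac{\Gamma(s/2)\,\Gamma(1+s/(2p))}{\Gamma(s/(2p'))}.$$
Define the Hermite polynomial $\mathrm{He}_\alpha(x)=e^{|x|^2/2}(-\partial)^\alpha e^{-|x|^2/2}$. For a standard Gaussian vector $Z$, put
$$K_\alpha=\left(E\,\bigl|\mathrm{He}_\alpha(Z/\sqrt{p'})\bigr|^{p'}\right)^{1/p'}.$$
This number does not depend on $d$. When $r=0$ we have $K_\alpha=1$, and we use this value also for $p=1$ and $p=\infty$.

**The result.**

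**Theorem 1** *Let $1<p<\infty$, $1\le s<\infty$, $\tau>0$, $\gamma\ge0$ and $\alpha$ be fixed. Then, as $d\to\infty$,*
$$C_d\sim A_d\,(\tau p')^{-1/p'}\,K_\alpha\left(\frac pd\right)^{r/2}\lambda_d^{\,\tau}.$$

Theorem 1 is proved in Sections 3.1–3.5.

**Remark 1.** For $L_2$ errors,
$$\lambda_d=\left(\frac{p'}{p}\right)^{1/2}(2\pi e\,d)^{1/p-1/2}\,\frac{\Gamma(1/p)}{\Gamma(1/p')}.$$
If also $p=2$ and $r=0$, then $C_d^2\sim(2\pi)^{-d}S/(2\tau)$. This agrees with the exact formula in Remark 1 of Klemelä (preprint).

**Remark 2.** For $p=2$, $s=1$ and $r=0$ the theorem can be written as
$$C_d\sim A_d^{1-\kappa}(2\tau)^{-1/2}(2\sqrt d)^{-\tau}.$$
The angular frequency $2\sqrt d$ corresponds to the ordinary frequency $\sqrt d/\pi$. This is the asymptotic sign uncertainty radius found by OpenAI (2026).

### 2.3 Solutions to the optimal recovery when $p=1$ and $p=\infty$

In this section $r=0$.

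**A univariate constant.** Let
$$J_\tau=2\sup\frac{|f(0)|}{\|D^{1+\tau}f\|_{L_1(\mathbf R)}}, \tag{4}$$
where the supremum is over nonzero real functions on $\mathbf R$ with $\widehat f\in C_c^\infty(\{|\omega|>1\})$. It is finite because $|\omega|^{-1-\tau}$ is integrable over $|\omega|>1$.

Bernstein's constant $B_\tau$ is the distance, in the uniform norm on $\mathbf R$, from $|x|^\tau$ to the entire functions of exponential type at most one. See Bernstein (1938). We check in Section 3.1 that
$$J_\tau=\frac{B_\tau}{\Gamma(1+\tau)\,|\sin(\pi\tau/2)|},\qquad \tau\ne2,4,\ldots. \tag{5}$$
In particular $J_1=B_1=0.280169\ldots$, see Varga and Carpenter (1985).

**The result.**

**Theorem 2** *Let $r=0$, and let $1\le s<\infty$, $\tau>0$ and $\gamma\ge0$ be fixed. If $p=1$, then, as $d\to\infty$,*
$$C_d\sim J_\tau\,\frac{\sqrt\pi}{2}\,\Gamma\!\left(\frac{1+\tau}2\right)\frac{S}{(2\pi)^d}\left[\left(\frac2d\right)^{1/2}\left(\frac{8\pi e\,d}{s^2}\right)^{(s-1)/2}\Gamma\!\left(\frac s2\right)\Gamma\!\left(1+\frac s2\right)\right]^\tau.$$
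*If $p=\infty$, then*
$$\lim_{d\to\infty}C_d=\frac{(4\pi e)^{-\tau/2}}{\Gamma(1+\tau/2)}.$$

Theorem 2 is proved together with Theorem 1.

**Remark 3.** For example, the best constant in
$$\|f\|_\infty\le C_d\,\|f\|_2^{2/(d+2)}\,\bigl\|(-\Delta)^{(d+1)/2}f\bigr\|_1^{d/(d+2)}$$
satisfies $C_d\sim\pi\sqrt e\,B_1\,(2\pi)^{-d}S$.

### 2.4 Comparison of the smoothness conditions

Let $s=2$. The Fourier semi-norm with the same scaling as $\eta$ is
$$\rho(f)=(2\pi)^{d/p'}\bigl\|\,|\omega|^\sigma\widehat f\,\bigr\|_{p'}.$$
This is the semi-norm $\rho_{\beta,p'}$ of Klemelä (preprint) with $\beta=\tau+r+d/2$, extended to $p'=\infty$. Let $C_d^*$ be the smallest constant in (2) when $\eta$ is replaced by $\rho$. For $p'<\infty$ this is the constant which is bounded or evaluated in his Theorems 1 and 2.

With the convention $\infty^{1/\infty}=1$, put
$$c_p=\left(\frac{p^{1/p}}{p'^{\,1/p'}}\right)^{1/2},\qquad \Lambda_d=(2\pi)^{d(1-2/p)}c_p^{\,d}.$$
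The sharp Hausdorff–Young inequality of Beckner (1975) gives $\rho\le\Lambda_d\eta$ for $p\le2$, and $\rho\ge\Lambda_d\eta$ for $p\ge2$. Hence
$$C_d\le\Lambda_d^{1-\kappa}C_d^*\quad(p\le2),\qquad\qquad C_d\ge\Lambda_d^{1-\kappa}C_d^*\quad(p\ge2). \tag{6}$$
Both ingredients of (6) are sharp. The next theorem gives the loss incurred by combining them.

**Theorem 3** *Let $s=2$, let $p,\tau,\gamma,\alpha$ be fixed, and assume that $r=0$ if $p\in\{1,\infty\}$. There is a constant $0<c<\infty$ such that, as $d\to\infty$,*
$$\frac{C_d}{\Lambda_d^{1-\kappa}C_d^*}\sim\begin{cases}c\,d^{-\tau/2},&p=1,\\ c\,d^{\,1/2-1/p},&1<p<\infty,\\ c\,d^{\,\tau/2},&p=\infty.\end{cases}$$

The proof is in Section 3.6, and it gives the value of $c$.

### 2.5 Statistical application

Let $s=2$. We observe
$$dX_\epsilon(x)=(R_\gamma f)(x)\,dx+\epsilon\,dW(x),\qquad x\in\mathbf R^d,$$
where $dW$ is Gaussian white noise. Denote the minimax risk among all estimators by
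$$\mathcal R_\epsilon=\inf_{\hat\theta}\ \sup_{f\in\mathcal F,\ \eta(f)\le L}E_f\bigl|\hat\theta-f^{(\alpha)}(0)\bigr|^2.$$

**Theorem 4** *Under the assumptions of Theorem 3, as $d\to\infty$,*
$$\mathcal R_\epsilon\sim\left(C_d\,\epsilon^\kappa L^{1-\kappa}\right)^2$$
*uniformly in $\epsilon,L>0$, where the asymptotics of $C_d$ are given by Theorems 1 and 2. A linear estimator attains this risk asymptotically.*

The proof is in Section 3.7.

## 3 Proofs

Constants in $O(\cdot)$ do not depend on $d$ unless we say that $d$ is fixed. We write $y=\operatorname{Im}z$. An analytic function on a closed vertical strip is *rapidly decreasing* if it is $O((1+|y|)^{-N})$ for every $N$, with $d$ fixed.

For a function $V$ on $\mathbf R$ we define the transform
$$\widetilde V(z)=\int V(u)e^{zu}\,du .$$
By Fourier inversion and Cauchy's theorem, a rapidly decreasing analytic function on a strip is the transform of a smooth function $V$. For every line $\operatorname{Re}z=x$ in the strip,
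$$|V^{(j)}(u)|\le e^{-xu}\int|x+iy|^j\,|\widetilde V(x+iy)|\,dy. \tag{7}$$

### 3.1 Preliminaries

**Test functions.** Let $\mathcal T$ be the set of real functions with $\widehat f\in C_c^\infty(\mathbf R^d\setminus\{0\})$. Let $C_d^{\mathcal T}$ be the best constant in (2) on $\mathcal T$.

**Lemma 5** *We have $C_d^{\mathcal T}\le C_d\le2^\kappa C_d^{\mathcal T}$.*

*Proof.* The first inequality is clear. Given $\delta>0$, choose a real even Schwartz function $k$ with $\|k\|_1\le1+\delta$, such that $(2\pi)^d\widehat k$ is nonnegative, compactly supported, and equal to one near the origin. For instance, convolve the indicators of the balls of radii $1$ and $1+\delta'$, divide by the volume of the unit ball, and mollify. The Cauchy–Schwarz inequality then gives $\|k\|_1\le(1+\delta')^{d/2}$.

Let $f\in\mathcal F$ with $\eta(f)<\infty$. Put $k_t=t^{-d}k(\cdot/t)$ and $f_t=f*k_{1/t}-f*k_t$. As $t\to\infty$ we have $f_t^{(\alpha)}(0)\to f^{(\alpha)}(0)$. Moreover,
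$$\|R_\gamma f_t\|_s\le2(1+\delta)\|R_\gamma f\|_s,\qquad \eta(f_t)\le(1+\delta)\eta(f)+t^{-\sigma-d/p'}\|f\|_1\,\eta(k).$$

For large $j$ the functions $f_t\,k(\cdot/j)/k(0)$ belong to $\mathcal T$. They converge to $f_t$ in $L_1$, and their spectra lie in a fixed compact annulus. On such functions $\partial^\alpha$, $R_\gamma$ and $D^\sigma$ act as convolutions with Schwartz functions. Hence $f_t$ satisfies (2) with the constant $C_d^{\mathcal T}$. Let $t\to\infty$ and then $\delta\to0$. □

**Spherical harmonics.** The average over the unit sphere is denoted by $\langle\cdot\rangle$, and norms on the sphere refer to the uniform probability measure. A spherical harmonic $Y$ of degree $\ell$ satisfies
$$\|Y\|_q\le(q-1)^{\ell/2}\|Y\|_2\quad(2\le q<\infty),\qquad \|Y\|_\infty\le d^{\ell/2}\|Y\|_2. \tag{8}$$
For the first inequality see Duoandikoetxea (1987). The second holds because the harmonics of degree $\ell$ form a space of dimension at most $d^\ell$. We also use the following fact: for $\xi$ uniform on the sphere, any fixed number of coordinates of $\sqrt d\,\xi$ converge to independent standard Gaussian variables, in law and in all moments.

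Let $v\in\mathcal T$ and let $Y$ be a real harmonic of degree $\ell$. The formula for the Fourier transform of a homogeneous function (Stein 1970, Chapter III, Section 3.3) gives
$$i^\ell\int\widehat v(\omega)\,Y\!\left(\frac{\omega}{|\omega|}\right)|\omega|^{-\zeta}d\omega=\chi_\ell(\zeta)\int_{\mathbf R}\langle v(e^u\,\cdot)\,Y\rangle\,e^{\zeta u}\,du, \tag{9}$$
where
$$\chi_\ell(\zeta)=\frac{2^{1-\zeta}\,\Gamma((d+\ell-\zeta)/2)}{\Gamma(d/2)\,\Gamma((\ell+\zeta)/2)}.$$
This holds for $0<\zeta<d$, and hence as an identity of meromorphic functions for $\operatorname{Re}\zeta>0$.

**The univariate problem.** For $p>1$ let $T$ be the identity operator. For $p=1$ we define $T$ as follows. Let
$$\nu(z)=\frac{2^{-z}\,\Gamma(-z/2)}{\sqrt\pi\,\Gamma((1+z)/2)},$$
which is $\chi_0(1+z)$ in dimension one. Let $\mathcal X$ be the space of smooth functions on $\mathbf R$ which, together with each of their derivatives, are $O(e^{-|u|/2})$. For $V\in\mathcal X$, let $TV$ be the function with transform $\widetilde V/\nu$ on $|\operatorname{Re}z|\le1/4$.

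The function $1/\nu$ is analytic and of polynomial growth on this strip. Thus $T$ commutes with translations, and by (7) there are absolute constants $C$ and $j_0$ such that
$$\|TV\|_1\le C\max_{j\le j_0}\ \sup_u\ e^{|u|/3}\,|V^{(j)}(u)|. \tag{10}$$

For every $p$, put
$$J=\sup\left\{\widetilde\varphi(\tau):\ \varphi\in C_c^\infty((-\infty,0)),\ \|T\varphi\|_p\le1\right\}.$$
If $p>1$, then $J=(\tau p')^{-1/p'}$ by Hölder's inequality and its converse.

If $p=1$, then $J=J_\tau$. To see this, define an even function $h$ on $\mathbf R$ by $\widehat h(\omega)=\varphi(-\log|\omega|)/2$, and put $f=D^{-1-\tau}h$. Formula (9) with $d=1$ gives $(T\varphi)(u)=e^uh(e^u)$. Hence $\|T\varphi\|_1=\|h\|_1/2$, while $\widetilde\varphi(\tau)=f(0)$. All even functions in (4) arise in this way, and even functions suffice there.

To prove (5), let $\tau\ne2,4,\ldots$. By (9) and the reflection and duplication formulas,
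$$2f(0)=\nu(\tau)\int h(x)|x|^\tau dx,\qquad \nu(\tau)=-\frac1{\Gamma(1+\tau)\sin(\pi\tau/2)}.$$
Consider the functional $h\mapsto\int h(x)|x|^\tau dx$ on the subspace of $L_1$ defined by $\widehat h\in C_c^\infty(\{|\omega|>1\})$. By the Hahn–Banach theorem, its norm is the least value of $\|k\|_\infty$ such that $|x|^\tau-k$ has spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem this value is $B_\tau$.

**Logarithmic coordinates.** For $f\in\mathcal T$, $u\in\mathbf R$ and $|\xi|=1$, put
$$G(u,\xi)=e^{au}(R_\gamma f)(e^u\xi),\qquad H(u,\xi)=e^{du/p}(D^\sigma f)(e^u\xi).$$
Then
$$\|R_\gamma f\|_s=S^{1/s}\|G\|_s,\qquad \eta(f)=S^{1/p}\|H\|_p. \tag{11}$$
For a function $Y$ on the sphere, write $G_Y(u)=\langle G(u,\cdot)Y\rangle$, and define $H_Y$ in the same way.

Let $Y$ be a real harmonic of degree $\ell$. When $p\in\{1,\infty\}$ we need only $\ell=0$ and $Y=1$. The function
$$M_Y(z)=i^\ell\int\widehat f(\omega)\,Y(\omega/|\omega|)\,|\omega|^{\tau+r-z}d\omega$$
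is entire and rapidly decreasing on every vertical strip. Applying (9) to $D^\sigma f$ and to $R_\gamma f$, we get
$$M_Y(z)=\chi_\ell(z+d/p)\,\widetilde H_Y(z),\qquad M_Y(z)=\chi_\ell(z-b+a)\,\widetilde G_Y(z-b), \tag{12}$$
for $\operatorname{Re}z>-d/p$ and $\operatorname{Re}z>b-a$, respectively. Define
$$w(z)=\begin{cases}\chi_\ell(z+d/p),&p>1,\\[4pt] \dfrac{\chi_0(z+d)}{\nu(z)}=\dfrac{2^{1-d}\sqrt\pi\,\Gamma((1+z)/2)}{\Gamma(d/2)\,\Gamma((d+z)/2)},&p=1,\end{cases}\qquad\quad m(z)=\frac{\chi_\ell(z-b+a)}{w(z)}.$$
Let $V_Y$ be the function with transform $M_Y/w$ on $\operatorname{Re}z=\tau$. If $p>1$, then $V_Y=H_Y$. If $p=1$, then $1/w$ is analytic for $\operatorname{Re}z>-d$, so that $V_Y\in\mathcal X$. In both cases $H_Y=TV_Y$.

**The functional.** Let $1<p<\infty$ and put $\mu=d-\sigma$. Let $\Pi$ be the restriction of $\mu^{-r/2}(-\partial)^\alpha|x|^{-\mu}$ to the sphere. Apply (9) with $\ell=0$, $\zeta=\sigma$ and $v=\partial^\alpha D^\sigma f$, and integrate by parts, which is allowed since $\mu+r<d$. This gives
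$$f^{(\alpha)}(0)=N_d\,\widetilde H_\Pi(\tau),\qquad N_d=\mu^{r/2}\chi_0(\sigma).$$

To find the limit of $\Pi$ we use the identity
$$\partial^\alpha\bigl[F(|x|^2/2)\bigr]=\sum_{2k\le\alpha}\frac{\alpha!}{2^{|k|}\,k!\,(\alpha-2k)!}\;x^{\alpha-2k}\,F^{(r-|k|)}(|x|^2/2).$$
For $F(t)=(2t)^{-\mu/2}$ we have $F^{(j)}(1/2)\sim(-\mu)^j$, and $\mu\sim d/p'$. Compare this with the identity for $F(t)=e^{-t}$. We see that $\Pi$ is a polynomial in finitely many coordinates of $\sqrt d\,\xi$, whose coefficients converge to those of $\mathrm{He}_\alpha(\cdot/\sqrt{p'})$. Hence $\|\Pi\|_{p'}\to K_\alpha$ and $\|\Pi\|_2=O(1)$.

For $p\in\{1,\infty\}$ we have $f(0)=M_1(\tau)$, and we put $\Pi=1$ and $N_d=w(\tau)$. In all cases,
$$I(f):=\frac{f^{(\alpha)}(0)}{N_d}=\sum_Y\widetilde V_Y(\tau), \tag{13}$$
where $Y$ runs over the harmonic components of $\Pi$. There are at most $r+1$ of them.

**The reduced statement.** Put
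$$t_d=\begin{cases}\left(\dfrac{2d}s\right)^{s/p}\dfrac{\Gamma(s/2)\,\Gamma(1+s/(2p))}{\Gamma(s/(2p'))},&p>1,\\[10pt] \left(\dfrac{2d}s\right)^{s-1}\Gamma(s/2)\,\Gamma(1+s/2),&p=1.\end{cases}$$
We shall prove that
$$\lim_{d\to\infty}\ \sup\left\{|I(f)|:\ f\in\mathcal T,\ \|H\|_p\le1,\ \|G\|_s\le t_d^{-b}\right\}=JK_\alpha. \tag{14}$$

### 3.2 Factorization of the multiplier

By (12), the smoothness condition concerns the line $\operatorname{Re}z=0$ and the noise level concerns the line $\operatorname{Re}z=b$. They are linked by the multiplier $m$, whose modulus on the second line varies by factors exponential in $d$. We remove this variation by a factor which tends to one near the first line.

**Lemma 6** *Fix $\ell$, with $\ell=0$ if $p\in\{1,\infty\}$, and put $x_1=d+\ell+b-a$. There are meromorphic functions $Q=Q_d$, real on the real axis, and a constant $C$ independent of $d$, with the following properties for large $d$.*

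*(a) On $|\operatorname{Re}z|\le\tau+1$ the functions $Q$ and $1/Q$ are analytic and bounded by $(2+|y|)^C$. On this strip $Q\to1$ pointwise as $d\to\infty$.*

*(b) On $|\operatorname{Re}z-b|\le1$ the function $m/Q$ is analytic and has no zeros, and*
$$\bigl|\log|m(z)/Q(z)|-b\log t_d\bigr|\le o(d)+C\log(2+|y|),$$
*where $o(d)$ is uniform in $z$.*

*(c) The function $1/(wQ)$ is analytic on $\tau\le\operatorname{Re}z\le b+1$. The function $(1-z/x_1)\,wQ$ is analytic on $-1/2\le\operatorname{Re}z\le b+1$. For fixed $d$ both have polynomial growth on these strips.*

*Proof.* Let $x_2'=\ell+d/p'$ if $p>1$, and $x_2'=2b$ if $p=1$. Choose
$$x_1'\in[2b,\,2b+2),\qquad x_2\in[2b+d/p,\ 2b+d/p+2)$$
so that $x_1-x_1'$ and $x_2-x_2'$ are even integers. Then
$$P(z):=\prod_{i=1}^2\frac{\Gamma((x_i-z)/2)}{\Gamma((x_i'-z)/2)}=\prod_j\left(\frac{v_j-z}2\right)^{n_j}$$
is a rational function. For each $i$, the points $v_j$ run from $\min(x_i,x_i')$ to $\max(x_i,x_i')-2$ in steps of two, and their exponent $n_j$ is the sign of $x_i-x_i'$. There are $O(d)$ points, and the ratios $v_j/b$ lie in a fixed compact subset of $(0,\infty)$. Also $\sum_jn_j=n+O(1)$, where $n=d/p$ if $p>1$ and $n=d-a$ if $p=1$.

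Let $\psi=\Gamma'/\Gamma$ and define
$$\Theta(z)=\prod_j\left[\frac{\Gamma((v_j+z)/(2b))}{\Gamma((v_j-z)/(2b))}\right]^{n_j},\qquad \theta_d=\frac1b\sum_jn_j\,\psi\!\left(\frac{v_j}{2b}\right),\qquad Q(z)=\Theta(z)\,e^{-\theta_dz}.$$
The number $\theta_d$ consists of two Riemann sums for $\psi$ with mesh $1/b$. Therefore
$$\theta_d=\sum_{i=1}^2\log\frac{\Gamma(x_i/(2b))}{\Gamma(x_i'/(2b))}+o(1).$$
The ratios $x_1/(2b)$, $x_1'/(2b)$ and $x_2/(2b)$ tend to $s/2$, $1$ and $1+s/(2p)$. The ratio $x_2'/(2b)$ tends to $s/(2p')$ if $p>1$, and equals one if $p=1$. Thus $\theta_d$ converges, and
$$n\log(2b)+b\,\theta_d=b\log t_d+o(d). \tag{15}$$
Below we use that $\psi(\zeta)=O(\log(2+|\zeta|))$ and $\psi'(\zeta)=O(1)$ on every half-plane $\operatorname{Re}\zeta\ge c>0$.

*Part (a).* We have $Q(0)=1$ and $|Q(iy)|=1$. On $|\operatorname{Re}z|\le\tau+1$, all gamma functions in $\Theta$ have arguments whose real parts are bounded below by a positive constant. Moreover,
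$$\frac{Q'(z)}{Q(z)}=\frac1{2b}\sum_jn_j\left[\psi\!\left(\frac{v_j+z}{2b}\right)+\psi\!\left(\frac{v_j-z}{2b}\right)-2\psi\!\left(\frac{v_j}{2b}\right)\right].$$
This is both $O(\log(2+|y|))$ and $O(|z|/d)$. Integrate the first bound horizontally from $iy$, and the second along the segment from $0$ to $z$.

*Part (b).* The functional equation of the gamma function gives
$$\frac{P(z)}{\Theta(z)}=\prod_j\left[b\;\frac{\Gamma((v_j+2b-z)/(2b))}{\Gamma((v_j+z)/(2b))}\right]^{n_j}. \tag{16}$$
On $-1/2\le\operatorname{Re}z\le b+1$ this function is analytic, has no zeros, and has logarithmic derivative $O(\log(2+|y|))$. On $\operatorname{Re}z=b$ the two gamma values in each factor are complex conjugates. Hence, on $|\operatorname{Re}z-b|\le1$,
$$\log|P/\Theta|=n\log b+O(\log(d+|y|)).$$

For $p>1$ we have
$$\frac{m(z)}{P(z)}=2^{d/p+b-a}\;\frac{\Gamma((x_1'-z)/2)}{\Gamma((z+\ell+a-b)/2)}\;\frac{\Gamma((z+\ell+d/p)/2)}{\Gamma((x_2-z)/2)}.$$
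For $p=1$ there is the additional factor $2^{-z}\pi^{-1/2}\,\Gamma((2b-z)/2)/\Gamma((1+z)/2)$. Let $|\operatorname{Re}z-b|\le1$. In each quotient the two arguments have opposite imaginary parts. Their real parts are positive, of order $d$, and differ by $O(1)$. So $m/P$ is analytic and has no zeros on this strip, and
$$\log|m/P|=n\log2+O(\log(d+|y|)).$$
Since $m/Q=(m/P)(P/\Theta)e^{\theta_dz}$, part (b) follows from (15).

*Part (c).* By (16), and since $x_1',x_2\ge2b$, we can write
$$w(z)Q(z)=\Gamma\!\left(\frac{x_1-z}2\right)\cdot\frac{w(z)}{\Gamma((x_2'-z)/2)}\cdot U(z),$$
where $U$ is analytic and has no zeros on $-1/2\le\operatorname{Re}z\le b+1$. By the definitions of $w$ and $x_2'$, the middle factor is analytic on this strip and has no zeros there with $\operatorname{Re}z>0$. The first factor has no zeros. Since $x_1\ge b$, its only possible pole in the strip is the simple pole at $x_1$.

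Finally, apart from exponentials with real rate, $w$ and $Q$ are finite products of gamma quotients whose two arguments have imaginary parts of equal absolute value. Stirling's formula gives the polynomial growth. □

### 3.3 Proof of the upper bound in (14)

Let $f=f_d\in\mathcal T$ be any sequence satisfying the constraints in (14). Fix $\delta>0$ and a probability density $\varphi\in C_c^\infty((-\delta,0))$. Then $\widetilde\varphi(\tau)\ge e^{-\tau\delta}$. Also $\widetilde\varphi(z)=O((1+|z|)^{-N})$ for every $N$, uniformly on $\operatorname{Re}z\ge-\tau-1$.

Let $Y$ be a harmonic component of $\Pi$, and let $Q$ correspond to its degree. By (8), $\|Y\|_{p'}=O(1)$ and $\|Y\|_\infty=e^{o(d)}$. Let $\varphi_d$ be the function with transform $\widetilde\varphi/Q$ on $|\operatorname{Re}z|\le\tau+1$. Lemma 6(a), dominated convergence and (7) give
$$\|\varphi_d-\varphi\|_1\to0.$$

**Localization.** Put $W_Y=V_Y*\varphi_d$. We show that $W_Y$ is negligible to the right of $\delta$. On $\operatorname{Re}z=\tau$ its transform is $M_Y\widetilde\varphi/(wQ)$. By Lemma 6(c) this function is analytic and rapidly decreasing up to the line $\operatorname{Re}z=b$. On that line, by (12), it equals $\widetilde G_Y(z-b)\,(\widetilde\varphi\, m/Q)(z)$. Hence
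$$e^{bu}W_Y(u)=(G_Y*k_d)(u),$$
where $k_d$ has transform $(\widetilde\varphi\, m/Q)(b+z)$ on $|\operatorname{Re}z|\le1$. Lemma 6(b) and (7) give $|k_d^{(j)}(u)|\le t_d^{\,b}\,e^{o(d)}e^{-|u|}$ for each fixed $j$. Since $\|G_Y\|_s\le\|Y\|_\infty t_d^{-b}$, Hölder's inequality yields
$$|W_Y^{(j)}(u)|\le e^{o(d)-bu},\qquad u\in\mathbf R, \tag{17}$$
for each fixed $j$. Recall that $b\ge d/s$. Note also that
$$\widetilde\varphi(\tau)\,\widetilde V_Y(\tau)=Q(\tau)\,\widetilde W_Y(\tau),\qquad Q(\tau)\to1. \tag{18}$$

**The case $p>1$.** Here $V_Y=H_Y$ and $\|H_Y\|_p\le\|Y\|_{p'}=O(1)$. By Young's inequality, $\|W_Y-H_Y*\varphi\|_p\to0$. Together with (17) this gives
$$\widetilde W_Y(\tau)=\int_{-\infty}^\delta(H_Y*\varphi)(u)\,e^{\tau u}du+o(1),$$
and the right side is bounded. We sum over $Y$ and use (13) and (18):
$$\widetilde\varphi(\tau)\,|I(f)|\le\left|\int_{-\infty}^\delta(H_\Pi*\varphi)(u)\,e^{\tau u}du\right|+o(1)\le Je^{\tau\delta}\,\|\Pi\|_{p'}+o(1).$$
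Thus $\limsup|I(f)|\le JK_\alpha e^{2\tau\delta}$.

**The case $p=1$.** Here $Y=1$, and we write $W=W_1$. We have $W\in\mathcal X$ and $TW=H_1*\varphi_d$, so that $\|TW\|_1\le1+o(1)$.

Let $\vartheta$ be a fixed smooth function equal to one on $(-\infty,\delta]$ and to zero on $[2\delta,\infty)$. By (17) and (10), $\|T((1-\vartheta)W)\|_1\to0$. By (17) the transform of $(1-\vartheta)W$ at $\tau$ also tends to zero.

Translate $\vartheta W$ to the left by $3\delta$, and cut it off smoothly near $-\infty$. We get functions in $C_c^\infty((-\infty,0))$, to which the definition of $J$ applies. By (10) we may then remove the cut-off. Therefore
$$|\widetilde W(\tau)|\le Je^{3\tau\delta}\,\|T(\vartheta W)\|_1+o(1)\le Je^{3\tau\delta}+o(1).$$
By (18), $\limsup|I(f)|\le Je^{4\tau\delta}$.

In both cases the upper bound follows by letting $\delta\to0$.

### 3.4 Proof of the lower bound in (14)

Fix a real $\varphi\in C_c^\infty((-\infty,0))$ with $\|T\varphi\|_p<1$. Its support lies in $(-\infty,-\delta]$ for some $\delta>0$.

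**One harmonic.** Let $Y$ be a real harmonic of fixed degree $\ell$, and let $Q$ and $x_1$ be as in Lemma 6. Define functions $V$ and $U$ by
$$\widetilde V(z)=(1-z/x_1)\,Q(z)\,\widetilde\varphi(z),\qquad |\operatorname{Re}z|\le\tau+1,$$
$$\widetilde U(z-b)=(1-z/x_1)\,\frac{Q(z)}{m(z)}\,\widetilde\varphi(z),\qquad |\operatorname{Re}z-b|\le1.$$
On the second strip $\widetilde\varphi(z)=O(e^{-\delta b}(1+|y|)^{-N})$ for every $N$. Lemma 6(a), Lemma 6(b), (7) and (10) now give
$$\|TV-T\varphi\|_p\to0,\qquad \widetilde V(\tau)\to\widetilde\varphi(\tau),\qquad \|U\|_s\le t_d^{-b}\,e^{o(d)-\delta b}. \tag{19}$$

We show that, for fixed $d$, test functions approximate the pair $H=(TV)Y$, $G=UY$ arbitrarily well. By Lemma 6(c), the function $(1-z/x_1)\,wQ\,\widetilde\varphi$ is analytic and rapidly decreasing on $-1/2\le\operatorname{Re}z\le b+1$. So it is the transform of a real function $F$. By (7), $F$ and each of its derivatives are $O(\min\{e^{u/2},e^{-(b+1)u}\})$.

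Let $F_j(u)=F(u)\vartheta(u/j)$, where $\vartheta\in C_c^\infty(\mathbf R)$ equals one near zero. As $j\to\infty$, $\widetilde F_j\to\widetilde F$ uniformly on $-1/4\le\operatorname{Re}z\le b+1/2$, also after multiplication by any power of $y$. Define $f_j\in\mathcal T$ by
$$\widehat f_j(\omega)=i^{-\ell}\,S^{-1}\,|\omega|^{-d-\tau-r}\,F_j(-\log|\omega|)\;Y(\omega/|\omega|).$$
For this function $M_{Y'}=\langle YY'\rangle\widetilde F_j$ for every harmonic $Y'$. By (12), its profiles are $H=H_j(u)Y(\xi)$ and $G=U_j(u)Y(\xi)$, where
$$\widetilde H_j(z)=\frac{\widetilde F_j(z)}{\chi_\ell(z+d/p)},\qquad \widetilde U_j(z-b)=\frac{\widetilde F_j(z)}{\chi_\ell(z-b+a)}.$$

The function $1/\chi_\ell$ is analytic in the right half-plane and has polynomial growth on closed vertical strips there. By (7), $U_j\to U$ in $L_s$. For $p<\infty$ we get $H_j\to TV$ in $L_p$ in the same way.

For $p=\infty$, inversion on $\operatorname{Re}z=\tau$ gives $H_j\to V$ pointwise. The convergence is uniform, because
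$$\|H_j-H_{j'}\|_\infty\le\bigl\||\omega|^\tau(\widehat f_j-\widehat f_{j'})\bigr\|_1=\|F_j-F_{j'}\|_1.$$

In all cases (13) gives
$$I(f_j)=\langle Y\Pi\rangle\,\frac{\widetilde F_j(\tau)}{w(\tau)}\longrightarrow\langle Y\Pi\rangle\,\widetilde V(\tau).$$

**Combining the harmonics.** If $r=0$, take $\Psi=1$. Otherwise $1<p<\infty$, and we take a fixed real polynomial $\Psi$ in the variables which occur in $\alpha$, with $E|\Psi(Z)|^p\le1$.

Decompose $\Psi_d(\xi)=\Psi(\sqrt d\,\xi)$ into harmonics. Their number and their degrees are bounded. By (8), their $L_p$ and $L_s$ norms are bounded. Apply the above construction to each component, with $j=j(d)$ large enough, and add the results. By (19) we get $f\in\mathcal T$ such that
$$\|H-(T\varphi)\Psi_d\|_p\to0,\qquad t_d^{\,b}\,\|G\|_s\to0,\qquad I(f)=\widetilde\varphi(\tau)\,\langle\Psi_d\Pi\rangle+o(1).$$
Thus $f$ satisfies the constraints in (14) for large $d$.

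If $r=0$, then $\langle\Psi_d\Pi\rangle=1$. Otherwise
$$\langle\Psi_d\Pi\rangle\to E\bigl[\Psi(Z)\,\mathrm{He}_\alpha(Z/\sqrt{p'})\bigr].$$
Polynomials are dense in the Gaussian $L_p$ space for $p<\infty$, so the supremum of this limit over $\Psi$ is $K_\alpha$. The supremum of $\widetilde\varphi(\tau)$ over $\varphi$ is $J$. This completes the proof of (14).

### 3.5 Proof of Theorems 1 and 2

The ratio of the two sides of (2) is unchanged by dilations and by multiplication of $f$ by a constant. These operations can give $\|G\|_s$ and $\|H\|_p$ arbitrary positive values. By (11), the supremum in (14) therefore equals
$$N_d^{-1}\,C_d^{\mathcal T}\left(S^{1/s}t_d^{-b}\right)^\kappa S^{(1-\kappa)/p}.$$
We have $b\kappa=\tau$, and Stirling's formula gives $S^\kappa\sim(2\pi e/d)^{s\tau/2}$. Since $2^\kappa\to1$, Lemma 5 and (14) yield
$$C_d\sim JK_\alpha\,N_d\,S^{-1/p}\left[t_d\left(\frac{2\pi e}d\right)^{(s/p-1)/2}\right]^\tau. \tag{20}$$

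For $1<p<\infty$ we have $A_d=S^{-1/p}\chi_0(d/p)$. Using $\Gamma(x+c)\sim x^c\,\Gamma(x)$ as $x\to\infty$, we find
$$N_dS^{-1/p}\sim\begin{cases}\dfrac{\sqrt\pi}2\,\Gamma\!\left(\dfrac{1+\tau}2\right)\dfrac S{(2\pi)^d}\left(\dfrac2d\right)^{\tau/2},&p=1,\\[10pt] A_d\left(\dfrac pd\right)^{r/2}\left(\dfrac{\sqrt{pp'}}d\right)^\tau,&1<p<\infty,\\[10pt] \dfrac{2}{\Gamma(\tau/2)}\,(2d)^{-\tau/2},&p=\infty.\end{cases}$$
Substitution of these expressions, and of the values of $J$ and $t_d$, into (20) proves both theorems. □

### 3.6 Proof of Theorem 3

Here $s=2$. Put
$$E_1=(2\pi)^{-d/p'}S^{1/p}\,(\tau p)^{-1/p}\,\|\xi^\alpha\|_p,\qquad E_2=\left((2\pi)^dS\right)^{1/2-1/p}.$$
Note that $\|\xi^\alpha\|_p\sim d^{-r/2}\|Z^\alpha\|_p$. We first verify directly that
$$C_d^*\sim E_1E_2^\kappa. \tag{21}$$

**Upper bound.** Split the integral $\int|\omega^\alpha\widehat f(\omega)|\,d\omega$ at $|\omega|=\Omega$. Hölder's inequality on the outer part and the Cauchy–Schwarz inequality on the inner part give
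$$|f^{(\alpha)}(0)|\le E_1\,\Omega^{-\tau}\rho(f)+(2\pi)^{-d/2}S^{1/2}\,\Omega^{\,b-\tau}\,\|R_\gamma f\|_2.$$
The coefficient $(2\pi)^{-d/2}S^{1/2}$ equals $E_1E_2\,d^{O(1)}$. Minimization over $\Omega$ gives
$$C_d^*\le\kappa^{-\kappa}(1-\kappa)^{\kappa-1}E_1\bigl(E_2\,d^{O(1)}\bigr)^\kappa\sim E_1E_2^\kappa.$$

**Lower bound.** Take
$$\widehat f(\omega)=i^{-r}\,\Psi(\omega/|\omega|)\,|\omega|^{-d-\tau-r}\,\varphi(-\log|\omega|),$$
where $\varphi\in C_c^\infty((-\infty,0))$ is fixed. If $r=0$, let $\Psi=1$. Otherwise let $\Psi$ be a sufficiently close smooth approximation of $\operatorname{sign}(\xi^\alpha)|\xi^\alpha|^{p-1}$ with the same parity. Then
$$f^{(\alpha)}(0)=S\,\langle\xi^\alpha\Psi\rangle\,\widetilde\varphi(\tau),\qquad \rho(f)=\left((2\pi)^dS\right)^{1/p'}\|\Psi\|_{p'}\|\varphi\|_{p'},$$
$$\|R_\gamma f\|_2\le\left((2\pi)^dS\right)^{1/2}\|\Psi\|_2\|\varphi\|_2 .$$
For any $\delta>0$, suitable choices give $f^{(\alpha)}(0)\ge(1-\delta)E_1\rho(f)$. Convergence of moments gives $\|\Psi\|_2=O(\|\Psi\|_{p'})$, so that $E_2\|R_\gamma f\|_2=O(\rho(f))$. Since $\kappa\to0$, this proves (21).

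**The ratio.** From (21) and $S^\kappa\sim(2\pi e/d)^\tau$ we get
$$\Lambda_d^{1-\kappa}C_d^*\sim(2\pi)^{-d/p}S^{1/p}c_p^{\,d}\;(\tau p)^{-1/p}\,\frac{\|Z^\alpha\|_p}{d^{r/2}}\left[c_p^{-2}\left(\frac{2\pi d}e\right)^{1/p-1/2}\right]^\tau.$$
For $1<p<\infty$, Stirling's formula gives
$$A_d\sim(2\pi)^{-d/p}S^{1/p}c_p^{\,d}\left(\frac{p'}p\right)^{1/2}\left(\frac d\pi\right)^{1/2-1/p},$$
and the claim follows from Theorem 1 and Remark 1. By Theorem 2, $C_d$ is asymptotic to a positive constant times $(2\pi)^{-d}S$ when $p=1$, and to a positive constant when $p=\infty$. This gives the other two cases. □

### 3.7 Proof of (3) and of Theorem 4

Put $\omega(\epsilon)=C_d\,\epsilon^\kappa L^{1-\kappa}$. By scaling, $\omega(\epsilon)$ is the supremum of $|f^{(\alpha)}(0)|$ subject to $\eta(f)\le L$ and $\|R_\gamma f\|_s\le\epsilon$. The data $g=0$ are compatible with both $f$ and $-f$. Hence $\mathcal E_\epsilon\ge\omega(\epsilon)$.

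**Upper bound.** By (2) and the inequality between geometric and arithmetic means,
$$|f^{(\alpha)}(0)|\le\omega(\epsilon)\left(\kappa\,\frac{\|R_\gamma f\|_s}\epsilon+(1-\kappa)\,\frac{\eta(f)}L\right).$$
Extend the functional $(R_\gamma f,f)\mapsto f^{(\alpha)}(0)$ to $L_s\times\{f\in\mathcal F:\eta(f)<\infty\}$ by the Hahn–Banach theorem. We obtain $K\in L_{s'}$ such that
$$\epsilon\|K\|_{s'}\le\kappa\,\omega(\epsilon),\qquad \left|\int K\,(R_\gamma f)-f^{(\alpha)}(0)\right|\le(1-\kappa)\,\omega(\epsilon)\quad\text{when }\eta(f)\le L.$$
This proves (3). For $s=2$ the two inequalities bound the standard deviation and the bias of the estimator $\int K\,dX_\epsilon$. Its risk is therefore at most $\omega(\epsilon)^2$.

**Lower bound.** We use the usual two-point argument. Let $\eta(f)\le L$ and $\|R_\gamma f\|_2\le\epsilon/d$, and put $\theta=f^{(\alpha)}(0)$. The total variation distance between the laws of the observation under $f$ and $-f$ is at most $1/d$. Since $(\hat\theta-\theta)^2+(\hat\theta+\theta)^2\ge2\theta^2$, every estimator has risk at least $(1-1/d)\theta^2$ at one of these two functions. Therefore
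$$\mathcal R_\epsilon\ge(1-1/d)\,\omega(\epsilon/d)^2=(1-1/d)\,d^{-2\kappa}\,\omega(\epsilon)^2.$$
The factor $(1-1/d)\,d^{-2\kappa}$ tends to one and does not depend on $\epsilon$ or $L$. □

## 4 Discussion

For a fixed excess smoothness, the recovery problem becomes univariate as the dimension grows. In logarithmic coordinates the noise constraint acts in the limit as a support constraint, and Lemma 6 locates the edge of the support. For $p>1$ the remaining problem is solved by Hölder's inequality. For $p=1$ the vanishing moments of $D^\sigma f$ survive in the limit and lead to Bernstein's approximation problem.

Theorem 3 shows that for $p\ne2$ no sharpening of the constants of the Fourier classes can make (6) correct within a bounded factor. It also shows that the possible improvement is only polynomial in $d$.

Our results are asymptotic in the dimension, and they are not uniform as $p$ approaches $1$ or $\infty$. The constants refer to the semi-norm $\|(-\Delta)^{\sigma/2}f\|_p$, and other Sobolev semi-norms may give other constants. The exactly optimal kernels are obtained by duality and not in closed form. We have not treated derivatives when $p=1$ or $p=\infty$, nor errors in $L_\infty$.

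## References

Adams, D. R. (1988), 'A sharp inequality of J. Moser for higher order derivatives', *Ann. of Math.* **128**, 385–398.

Barza, S., Burenkov, V., Pečarić, J. and Persson, L.-E. (1998), 'Sharp multidimensional multiplicative inequalities for weighted $L_p$ spaces with homogeneous weights', *Math. Inequal. Appl.* **1**, 53–67.

Beckner, W. (1975), 'Inequalities in Fourier analysis', *Ann. of Math.* **102**, 159–182.

Bernstein, S. N. (1938), 'Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés', *Izv. Akad. Nauk SSSR Ser. Mat.* **2**, 169–190.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Ann. Statist.* **22**, 238–270.

Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence III', *Ann. Statist.* **19**, 668–701.

Donoho, D. L. and Low, M. (1992), 'Renormalization exponents and optimal pointwise rates of convergence', *Ann. Statist.* **20**, 944–970.

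Duoandikoetxea, J. (1987), 'Reverse Hölder inequalities for spherical harmonics', *Proc. Amer. Math. Soc.* **101**, 487–491.

Herbst, I. W. (1977), 'Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$', *Comm. Math. Phys.* **53**, 285–294.

Klemelä, J. (preprint), 'Optimal recovery and statistical estimation in $L_p$ Sobolev classes', Institut für Angewandte Mathematik, Universität Heidelberg.

Klemelä, J. and Tsybakov, A. B. (2001), 'Sharp adaptive estimation of linear functionals', *Ann. Statist.* **29**, 1567–1600.

Klemelä, J. and Tsybakov, A. B. (2004), 'Exact constants for pointwise adaptive estimation under the Riesz transform', *Probab. Theory Relat. Fields* **129**, 441–467.

Liu, J.-G. and Wang, J. (2017), 'On the best constant for Gagliardo–Nirenberg interpolation inequalities', arXiv:1712.10208.

Magaril-Il'yaev, G. G. (1983), 'Inequalities for derivatives and duality', *Proc. Steklov Inst. Math.* **161**, 199–212.

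Micchelli, C. A. and Rivlin, T. J. (1977), A survey of optimal recovery, *in* 'Optimal Estimation in Approximation Theory', Plenum, New York, pp. 1–54.

OpenAI (2026), 'Ten advances in mathematics and theoretical computer science', https://cdn.openai.com/pdf/ten-proofs-oai.pdf.

Osipenko, K. Yu. (2023), 'Optimal recovery and generalized Carlson inequality for weights with symmetry properties', arXiv:2303.10355.

Stein, E. M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, New Jersey.

Sz.-Nagy, B. (1941), 'Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung', *Acta Sci. Math.* **10**, 64–74.

Taikov, L. V. (1969), 'Kolmogorov type inequalities and the best formulas of numerical differentiation', *Math. Notes* **4**, 233–238.

Varga, R. S. and Carpenter, A. J. (1985), 'On the Bernstein conjecture in approximation theory', *Constr. Approx.* **1**, 333–348.
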